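# The Relaxed Projected Landweber Algorithm for Inconsistent Split Equality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The relaxed projected Landweber (RPLW) algorithm, and its application to the split equality problem, the RSSEA, project onto half-spaces instead of convex level sets. Byrne and Moudafi proved their convergence for *consistent* problems and step-lengths in $[\epsilon,\frac2L-\epsilon]$, where $L$ is the Lipschitz constant of the gradient of the least-squares objective.

We prove convergence to a constrained least-squares solution without consistency. We assume that a solution and a Lagrange multiplier exist, and that the sum of the constraint functions, weighted by the multiplier, has an $M$-Lipschitz gradient. The bound $\frac2L$ then becomes $\frac2{L+2M}$ for arbitrary step-lengths and $\frac4{2L+3M}$ for constant or monotone ones. Consistent problems have $M=0$. Both bounds are sharp when several constraints are allowed. With one half-space, or one in each block of variables, the sharp bound for local convergence is $\frac2{L+M}$, but this bound does not ensure global convergence.

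We also give a rule for halving the step-length under which the same iteration converges for arbitrary finite convex constraint functions, whenever a solution and a multiplier exist.

**Key Words:** split equality; split feasibility; inconsistent problems; relaxed projections; projected Landweber algorithm.

## 1 Introduction

In [3] Byrne and Moudafi applied the projected Landweber (PLW) algorithm to the split equality problem. With exact projections, their method finds a least-squares solution whenever one exists [3, Theorem 4.1]. Their relaxed method, which projects onto half-spaces, is easier to implement, but its convergence theorem [3, Theorem 7.1] requires a feasible point with zero residual. With noisy data there may be no such point. The analyses of this iteration known to us that allow a nonzero residual use step-lengths tending to zero [1, 6, 7].

Our main result, Theorem 4.1, removes the consistency assumption and keeps the step-lengths bounded away from zero. It requires a Lagrange multiplier and smoothness of the weighted sum of the constraint functions. Both requirements are automatic in the two theorems of [3] just mentioned, which it contains with their full range of step-lengths. Section 5 shows that its two bounds cannot be increased when several constraints are allowed. Section 6 finds the sharp local bound for the RPLW algorithm and the RSSEA. In Section 7 we keep the multiplier and drop smoothness, by letting the algorithm choose its step-lengths.

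That the Lagrangian at an optimal multiplier should govern the step-length is an idea of Zhang and Lan [14], who developed it for an accelerated method. We compare our results with theirs, and with others, in Section 9.

## 2 Preliminaries

Let $G$ be a nonzero real matrix with $I$ columns, let $L=\rho(G^TG)$, and let
$$f(w)=\tfrac12\|Gw-b\|^2 .$$
Let $X\subseteq\mathbb R^I$ be closed and convex, and let $h_1,\dots,h_m:\mathbb R^I\to\mathbb R$ be convex. We minimize $f$ over
$$S=\{w\in X\mid h_i(w)\le0,\ i=1,\dots,m\}.$$
We assume throughout that the minimum $f^*$ is attained, and call the minimizers *solutions*. The problem is *consistent* if $f^*=0$. We write $t_+=\max\{t,0\}$, and measure infeasibility by
$$\nu(w)=\max\{0,h_1(w),\dots,h_m(w)\}.$$

**Definition 2.1** *A vector $\lambda\in\mathbb R^m$ with nonnegative entries is a* multiplier *if the function $\varphi=\sum_i\lambda_ih_i$ satisfies $f+\varphi\ge f^*$ on $X$. The problem is* $M$-smooth *if it has a multiplier for which $\varphi$ is differentiable and $\nabla\varphi$ is $M$-Lipschitz.*

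A multiplier exists under Slater's condition, that is, when some point of $X$ makes every $h_i$ negative [10, Section 28]. If the problem is consistent, or $m=0$, then $\varphi=0$ will do, and the problem is $0$-smooth. Constraints with $\lambda_i=0$ need not be differentiable.

Let $\lambda$ be a multiplier, $|\lambda|=\sum_i\lambda_i$, and $z$ a solution. Then $\varphi(z)=0$ and $z$ minimizes $f+\varphi$ over $X$. For $w\in X$ we have
$$f^*-f(w)\le-\langle\nabla f(z),w-z\rangle\le\varphi(w)\le|\lambda|\,\nu(w).\tag{2.1}$$
For the middle inequality, use $f(z+t(w-z))-f(z)+t\varphi(w)\ge0$ for $t\in(0,1)$, divide by $t$, and let $t\to0$.

A convex function $g$ with a $K$-Lipschitz gradient satisfies [9, Theorem 2.1.5]
$$g(w+d)\le g(w)+\langle\nabla g(w),d\rangle+\tfrac K2\|d\|^2,\tag{2.2}$$
$$\|\nabla g(w)-\nabla g(w')\|^2\le K\langle\nabla g(w)-\nabla g(w'),w-w'\rangle.\tag{2.3}$$

## 3 The Relaxed PLW Algorithm

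**Algorithm 3.1 (RPLW)** *Let $w^0$ be arbitrary. Given $w^k$, choose any $\xi_i^k\in\partial h_i(w^k)$, and let*
$$S_k=\{w\in X\mid h_i(w^k)+\langle\xi_i^k,w-w^k\rangle\le0,\ i=1,\dots,m\},$$
$$w^{k+1}=P_{S_k}\big(w^k-\gamma_kG^T(Gw^k-b)\big).\tag{3.1}$$

We have $S\subseteq S_k$. The PLW algorithm is the case $m=0$. The RPLW algorithm of [3] is the case $m=1$, $X=\mathbb R^I$, $b=0$. The RSSEA is a case of $m=2$ (Section 8).

Put $d^k=w^{k+1}-w^k$. Since $w^{k+1}\in S_k$,
$$h_i(w^{k+1})\le h_i(w^{k+1})-h_i(w^k)-\langle\xi_i^k,d^k\rangle.$$
If $\{w^k\}$ is bounded, there is therefore a constant $C$ with
$$\nu(w^{k+1})\le C\|d^k\|.\tag{3.2}$$
If, in addition, every $h_i$ has a locally Lipschitz gradient, then
$$\nu(w^{k+1})\le C\|d^k\|^2.\tag{3.3}$$

In an $M$-smooth problem, $\sum_i\lambda_i\xi_i^k$ is a subgradient of $\varphi$ at $w^k$, and so equals $\nabla\varphi(w^k)$. Hence
$$\varphi(w^k)+\langle\nabla\varphi(w^k),d^k\rangle\le0,\tag{3.4}$$
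and (2.1) and (2.2) give
$$f^*-f(w^{k+1})\le\tfrac M2\|d^k\|^2.\tag{3.5}$$

**Lemma 3.1** *For every solution $z$,*
$$\|w^{k+1}-z\|^2\le\|w^k-z\|^2-\big(1-\tfrac{\gamma_kL}2\big)\|d^k\|^2-2\gamma_k\langle\nabla f(z),w^{k+1}-z\rangle,\tag{3.6}$$
$$\|w^{k+1}-z\|^2\le\|w^k-z\|^2-(1-\gamma_kL)\|d^k\|^2-2\gamma_k\big(f(w^{k+1})-f^*\big).\tag{3.7}$$

**Proof:** Since $z\in S_k$, the characterization of the projection gives
$$\|w^{k+1}-z\|^2\le\|w^k-z\|^2-\|d^k\|^2-2\gamma_k\langle\nabla f(w^k),w^{k+1}-z\rangle.$$
With $p=\nabla f(w^k)-\nabla f(z)$, inequality (2.3) yields
$$\langle p,w^{k+1}-z\rangle\ge\tfrac1L\|p\|^2+\langle p,d^k\rangle\ge-\tfrac L4\|d^k\|^2,$$
and (3.6) follows. Convexity and (2.2) yield
$$\langle\nabla f(w^k),w^{k+1}-z\rangle\ge f(w^{k+1})-f^*-\tfrac L2\|d^k\|^2,$$
and (3.7) follows. ∎

The next lemma is a quasi-Fejér argument of the usual kind [5].

**Lemma 3.2** *Suppose that $0<\gamma_k\le\frac2L$ and*
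$$\sum_k\gamma_k=\infty,\qquad\sum_k\|d^k\|^2<\infty,\qquad\sum_k\gamma_k\big(f^*-f(w^{k+1})\big)_+<\infty.$$
*Then $\{w^k\}$ converges to a solution, and $\sum_k\gamma_k|f(w^{k+1})-f^*|<\infty$.*

**Proof:** By (3.7), for every solution $z$,
$$\|w^{k+1}-z\|^2+2\gamma_k|f(w^{k+1})-f^*|\le\|w^k-z\|^2+\|d^k\|^2+4\gamma_k\big(f^*-f(w^{k+1})\big)_+.$$
The last two terms are summable. Therefore $\{\|w^k-z\|\}$ converges and $\sum_k\gamma_k|f(w^{k+1})-f^*|<\infty$. By (3.2), $\nu(w^k)\to0$. Since $\sum_k\gamma_k=\infty$, we have $f(w^k)\to f^*$ along a subsequence, so some cluster point $w^*$ is a solution. Taking $z=w^*$ shows that $w^k\to w^*$. ∎

## 4 Removing the Consistency Assumption

**Theorem 4.1** *Let the problem be $M$-smooth and let $\epsilon>0$. Suppose that either*

*(a) $\epsilon\le\gamma_k\le\dfrac2{L+2M}-\epsilon$ for all $k$; or*

*(b) $\epsilon\le\gamma_k\le\dfrac4{2L+3M}-\epsilon$ for all $k$, and $\sum_k(\gamma_{k+1}-\gamma_k)_+<\infty$.*

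*Then, for every $w^0$, the sequence generated by (3.1) converges to a solution, and $\sum_k|f(w^k)-f^*|<\infty$.*

The summability condition in (b) holds for constant and for monotone step-lengths. For $M=0$, part (a) contains Theorems 4.1 and 7.1 of [3].

**Proof:** Fix a solution $z$, and let
$$D(w)=\varphi(w)-\langle\nabla\varphi(z),w-z\rangle.$$
This function is convex and nonnegative, and its gradient is $M$-Lipschitz. Since $z$ minimizes $f+\varphi$ over $X$, and $w^{k+1}\in X$, we have
$$\langle\nabla f(z),w^{k+1}-z\rangle\ge-\langle\nabla\varphi(z),w^{k+1}-z\rangle.$$
Adding the nonpositive left side of (3.4) to the right side, we obtain
$$\langle\nabla f(z),w^{k+1}-z\rangle\ge D(w^k)+\langle\nabla D(w^k),d^k\rangle=:T_k.\tag{4.1}$$
We now apply (2.2) to $D$ with the increments $d^k$ and $\frac12d^k$. Using $D\ge0$ in the second case, we get
$$D(w^k)+\langle\nabla D(w^k),d^k\rangle\ge D(w^{k+1})-\tfrac M2\|d^k\|^2,\tag{4.2}$$
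$$2D(w^k)+\langle\nabla D(w^k),d^k\rangle\ge-\tfrac M4\|d^k\|^2.\tag{4.3}$$

In case (a), (4.2) gives $T_k\ge-\frac M2\|d^k\|^2$. By (3.6) and (4.1),
$$\|w^{k+1}-z\|^2\le\|w^k-z\|^2-\Big(1-\frac{\gamma_k(L+2M)}2\Big)\|d^k\|^2.$$
The coefficient in parentheses is at least $\epsilon(L+2M)/2$, so $\sum_k\|d^k\|^2<\infty$.

In case (b), we add (4.2) and (4.3) to get
$$2T_k\ge D(w^{k+1})-D(w^k)-\tfrac{3M}4\|d^k\|^2.$$
Let $V_k=\|w^k-z\|^2+\gamma_kD(w^k)$. By (3.6) and (4.1),
$$\|w^{k+1}-z\|^2+\gamma_kD(w^{k+1})+\Big(1-\frac{\gamma_k(2L+3M)}4\Big)\|d^k\|^2\le V_k.$$
Put $\kappa=\epsilon(2L+3M)/4$ and $\eta_k=(\gamma_{k+1}-\gamma_k)_+/\epsilon$. Then $\gamma_{k+1}\le(1+\eta_k)\gamma_k$, so that
$$V_{k+1}+\kappa\|d^k\|^2\le(1+\eta_k)V_k.$$
Since $\sum_k\eta_k<\infty$, the sequence $\{V_k\}$ is bounded and again $\sum_k\|d^k\|^2<\infty$.

In both cases, (3.5) and Lemma 3.2 complete the proof. ∎

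**Corollary 4.1** *Suppose, in addition, that every $h_i$ has a locally Lipschitz gradient, and let $E(w)=|f(w)-f^*|+\nu(w)$. Then*
$$\min_{j\le k}E(w^j)=o(1/k),\qquad E\Big(\frac1k\sum_{j=1}^kw^j\Big)=O(1/k).$$

**Proof:** By Theorem 4.1 and (3.3), $\sum_kE(w^k)<\infty$, which gives the first estimate. At the mean, convexity bounds $f-f^*$ and $\nu$ from above by $O(1/k)$, and (2.1) then bounds $f^*-f$. ∎

## 5 The Step-Length Bounds Are Sharp

In all our examples $X$ is the whole space and $b$ lies in the range of $G$, so a translation makes $b=0$.

**Theorem 5.1** *Let $L,M>0$.*

*(a) For every $\gamma\in(\frac2{L+2M},\frac2L)$ there is an $M$-smooth problem in $\mathbb R^3$, with $m=3$ and $\rho(G^TG)=L$, on which Algorithm 3.1 has a nonconstant periodic orbit. Its step-lengths take only two values, $\gamma$ and some $\eta\in(0,\gamma)$.*

*(b) For every $\gamma\in(\frac4{2L+3M},\frac2L)$ there is an $M$-smooth problem in $\mathbb R^2$, with $m=2$ and $\rho(G^TG)=L$, on which the constant step-length $\gamma$ gives an orbit of period two. This problem satisfies Slater's condition and has a unique solution, at which the second constraint is inactive.*

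**Proof:** We use the following observation. If the projection of a point onto a half-space containing $S_k$ lies in $S_k$, then it is also the projection onto $S_k$.

We begin with (b). Let
$$f(s,u)=\tfrac L2\big((s-\tfrac1L)^2+u^2\big),\qquad h_1(s,u)=s+\tfrac M2u^2.\tag{5.1}$$
For $r>0$ put
$$\sigma=\tfrac32Mr^2,\qquad\kappa=\frac{(2-\gamma L)r}{\gamma(1-L\sigma)},\qquad c=\sigma-\kappa r.$$
Since $\gamma(L+\frac32M)>2$, we can fix $r$ so small that $L\sigma<1$ and $c>0$. Let $h_2(s,u)=s+\kappa|u|-c$.

The origin is feasible, $h_1(0)=0$, and the origin minimizes $f+h_1$. So it is the solution, $(1,0)$ is a multiplier, and the problem is $M$-smooth. Both $h_1$ and $h_2$ are negative at $(-1,0)$.

Let $w^k=(\sigma,r)$. The linearizations of $h_1$ and $h_2$ at $w^k$ both vanish at $(\sigma,-r)$. Also
$$w^k-\gamma\nabla f(w^k)-(\sigma,-r)=\gamma(1-L\sigma)(1,\kappa),$$
which is a positive multiple of $\nabla h_2(w^k)$. Hence $w^{k+1}=(\sigma,-r)$, and $w^{k+2}=w^k$ by symmetry.

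We turn to (a). Choose $\theta\in(0,\frac\pi4)$ such that
$$\omega:=\sin^2\theta\,\big(\gamma L+2\gamma M\cos^2\theta-2\big)>0.$$
Write $w=(s,x)\in\mathbb R\times\mathbb R^2$, and let $a=(\cos\theta,\sin\theta)$ and
$$f(w)=\tfrac L2\big((s-\tfrac1L)^2+x_1^2\big),\qquad h_1(w)=s+\tfrac M2\langle a,x\rangle^2.$$

The orbit follows an arc in $N$ short steps and returns in one long step. Put $\beta=2\theta/N$, $r=\cos^2\beta$, $\mu=\frac M2\sin^22\theta$, and
$$x^k=r^k\big(\sin(k\beta-\theta),\cos(k\beta-\theta)\big),\qquad0\le k\le N.$$
Then $\langle a,x^k\rangle=r^k\sin k\beta$. Let $\sigma_0=\mu r^{2N}$, and $\sigma_k=-\mu$ for $1\le k\le N$. For $\delta>0$ put
$$w^k=(\delta^2\sigma_k,\delta x^k),\qquad w^{N+1}=w^0.$$
Take $\gamma_k=\eta$ for $k<N$ and $\gamma_N=\gamma$, and define the affine functions
$$l_k(w)=\langle w^k-\gamma_k\nabla f(w^k)-w^{k+1},\,w-w^{k+1}\rangle.$$
Thus $w^{k+1}$ is the projection of $w^k-\gamma_k\nabla f(w^k)$ onto $\{l_k\le0\}$. We claim that $N$, $\delta$ and $\eta$ can be chosen so that
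$$l_N(0)<0,\qquad l_N(w^k)<0\quad(1\le k\le N),\tag{5.2}$$
and, for $k<N$,
$$l_k(0)<0,\qquad l_k(w^k)>0,\qquad l_k(w^j)<0\quad(k+1<j\le N).\tag{5.3}$$

As $\delta\to0$, the quantity $\delta^{-2}l_N(\delta^2\sigma,\delta x)$ tends to
$$\gamma(\sigma-\sigma_0)+\langle x^N-x^0-\gamma L(x_1^N,0),\,x-x^0\rangle.$$
As $N\to\infty$ we have $r^N\to1$. So this expression tends, uniformly on bounded sets, to
$$\gamma(\sigma-\mu)+(2-\gamma L)\sin\theta\,(x_1+\sin\theta).$$
The limit equals $-\omega$ at $(\sigma,x)=(0,0)$. It is at most $-2\omega$ when $\sigma=-\mu$ and $x_1\le\sin\theta$. Hence (5.2) holds for a large $N$, which we now fix, and all small $\delta$.

For $k<N$ and $\eta=0$, the quantity $\delta^{-2}l_k(\delta^2\sigma,\delta x)$ tends to $\langle x^k-x^{k+1},x-x^{k+1}\rangle$. At $x=0$ this equals $-r^{2k+1}(\cos\beta-r)<0$, and at $x=x^k$ it is positive. At $x=x^j$, with $j>k+1$, it equals
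$$-\sum_{i=k+1}^{j-1}\langle x^{k+1}-x^k,x^{i+1}-x^i\rangle.$$
This is negative, because the two vectors in each term make the angle $(i-k)\beta<\frac\pi2$. So we can fix $\delta$, and then a small $\eta>0$, for which (5.2) and (5.3) hold.

Now let
$$h_2=\max\{0,c_0l_0,\dots,c_{N-1}l_{N-1}\},\qquad h_3=l_N.$$
We choose $c_{N-1}=1$, and then $c_{N-2},\dots,c_0>0$ in turn, so large that $c_kl_k(w^k)>c_jl_j(w^k)$ whenever $k<j<N$. For $j<k$ we have $l_j(w^k)\le0$. Hence $h_2=c_kl_k$ near $w^k$, for each $k<N$. At $w^N$ the function $h_2$ attains its minimum value $0$, and we choose the subgradient $0$. Therefore $S_k\subseteq\{l_k\le0\}$ for every $k\le N$.

It remains to check that $w^{k+1}\in S_k$. The linearization of $h_2$ at $w^k$ vanishes at $w^{k+1}$. The affine constraint $h_3\le0$ holds along the whole orbit, by (5.2) and $l_N(w^0)=0$. For $k<N$ we have $h_1(w^{k+1})\le0$, by the choice of $\mu$. The linearization of $h_1$ at $w^N$ has the value
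$$\delta^2\big(\sigma_0-\tfrac M2\langle a,x^N\rangle^2\big)=0$$
at $w^0$. So $w^0,\dots,w^N$ is a periodic orbit.

Finally, the origin is feasible, $h_1(0)=0$, and the origin minimizes $f+h_1$. Hence $(1,0,0)$ is a multiplier and the problem is $M$-smooth. ∎

## 6 One Half-Space in Each Block

We call the problem *separated* if $X=\mathbb R^I$ and the functions $h_i$ depend on pairwise disjoint groups of coordinates. This covers both the RPLW algorithm of [3] and the RSSEA. For such problems longer steps are allowed near a solution, which need not be isolated.

**Theorem 6.1** *Let the problem be separated and $M$-smooth, let $z$ be a solution, and let $\epsilon>0$. There is $r>0$ such that $\{w^k\}$ converges to a solution whenever $\|w^0-z\|\le r$ and every $\gamma_k$ lies in $[\epsilon,\frac2{L+M}-\epsilon]$.*

**Proof:** Put $K=L+M$, $\ell=f+\varphi$ and $\varphi_i=\lambda_ih_i$. Each $\varphi_i$ has an $M$-Lipschitz gradient, and $\nabla\ell(z)=0$. If $\nabla\varphi_i(z)=0$, we replace $\lambda_i$ by $0$; these properties persist, and $\lambda$ remains a multiplier. Let $P=\{i\mid\lambda_i>0\}$. If $P$ is empty, Theorem 4.1 applies with $M=0$. Otherwise put
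$$\alpha=\tfrac12\min_{i\in P}\|\nabla\varphi_i(z)\|>0,$$
and choose $r>0$ with $Mr\le\alpha$ and $r\le\epsilon\alpha/2$.

Suppose that $\|w^k-z\|\le r$. We omit the index $k$ and write $w^+$ for $w^{k+1}$. Then $\|\nabla\varphi_i(w)\|\ge\alpha$ for $i\in P$. Let
$$y=w-\gamma\nabla\ell(w),\qquad q=\langle\nabla\ell(w),w-z\rangle\in[0,Kr^2].$$
By (2.3), $\|\nabla\ell(w)\|^2\le Kq$, so that
$$\|y-z\|^2\le\|w-z\|^2-\gamma(2-\gamma K)q\le\|w-z\|^2-K\epsilon^2q.\tag{6.1}$$

The projection has the form $w^+=w-\gamma\nabla f(w)-\sum_i\tau_i\xi_i$, where $\tau_i\ge0$, and $\tau_i>0$ only if the $i$th linearized constraint is active at $w^+$. Thus
$$w^+=y+e,\qquad e=\sum_it_i\xi_i,\qquad t_i=\gamma\lambda_i-\tau_i.$$
The $\xi_i$ are mutually orthogonal, so $\|e\|^2=\sum_it_i^2\|\xi_i\|^2$.

Let $E_i=\langle\xi_i,w-z\rangle-h_i(w)$. Then $E_i\ge-h_i(z)\ge0$ and $\langle\xi_i,w^+-z\rangle\le E_i$, with equality in the latter if $t_i<0$. Consequently $t_i\langle\xi_i,w^+-z\rangle\le t_iE_i$ for every $i$. Moreover,
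$$\sum_i\lambda_iE_i=\langle\nabla\varphi(w),w-z\rangle-\varphi(w)\le\langle\nabla\varphi(w)-\nabla\varphi(z),w-z\rangle\le q.$$
Since $t_i\le0$ for $i\notin P$, we find that
$$2\langle e,w^+-z\rangle\le2\sum_{i\in P}t_iE_i\le\tfrac12\|e\|^2+2\sum_{i\in P}\frac{(\lambda_iE_i)^2}{\|\nabla\varphi_i(w)\|^2}\le\tfrac12\|e\|^2+\frac{2q^2}{\alpha^2}.$$
The last term is at most $K\epsilon^2q/2$. Combining this with (6.1) and the identity
$$\|w^+-z\|^2=\|y-z\|^2-\|e\|^2+2\langle e,w^+-z\rangle,$$
we obtain
$$\|w^+-z\|^2\le\|w-z\|^2-\tfrac12K\epsilon^2q-\tfrac12\|e\|^2.$$

So the iterates stay in the ball, and $q$ and $\|e\|^2$ are summable over the iterations. Since $\|w^+-w\|^2\le2\gamma^2Kq+2\|e\|^2$, we have $\sum_k\|d^k\|^2<\infty$. Now apply (3.5) and Lemma 3.2. ∎

The next proposition shows that this local bound is sharp. It also shows that a Hölder continuous gradient is not enough in Theorem 4.1.

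**Proposition 6.1** *Let $L,M>0$, and consider problems in $\mathbb R^2$ with $m=1$ and $\rho(G^TG)=L$.*

*(a) For every constant $\gamma\in(\frac2{L+M},\frac2L)$ there is an $M$-smooth problem whose unique solution is a limit of orbits of period two.*

*(b) Let $1\le p<2$, let $f$ be as in (5.1), and let $h(s,u)=s+|u|^p$. Every constant $\gamma\in(0,\frac2L)$ gives an orbit of period two.*

**Proof:** Take $f$ from (5.1) and $h(s,u)=s+\psi(u)$, where $\psi$ is even and convex, $\psi(0)=0$, and $\psi'(r)>0$ for $r>0$. The origin is the solution, with multiplier $1$. Put $\sigma(r)=2r\psi'(r)-\psi(r)$ and $\mu=\frac2\gamma-L>0$. As in the proof of Theorem 5.1(b), the points $(\sigma(r),\pm r)$ form an orbit if
$$\big(1-L\sigma(r)\big)\frac{\psi'(r)}r=\mu.\tag{6.2}$$

In (a) we have $\mu<M$. Take $\psi'(u)=u(\mu+\eta\sin\log|u|)$, with $0<2\eta<\min\{\mu,M-\mu\}$. Then $0<\psi''<M$ away from $0$. Since $\sigma(r)\to0$ as $r\to0$, the left side of (6.2) crosses $\mu$ at arbitrarily small values of $r$.

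In (b) the left side of (6.2) tends to $+\infty$ as $r\to0$ and vanishes when $L\sigma(r)=1$. So (6.2) has a root. ∎

Theorem 6.1 cannot be made global, even for one smooth constraint. To show this we use the interpolation theorem of Taylor, Hendrickx and Glineur [12]. It states that finitely many triples $(w_j,g_j,v_j)$ are the points, gradients and values of a convex function with an $M$-Lipschitz gradient if and only if, for all $i$ and $j$,
$$\Delta(w_i,w_j):=v_i-v_j-\langle g_j,w_i-w_j\rangle\ge\frac1{2M}\|g_i-g_j\|^2.\tag{6.3}$$

**Proposition 6.2** *There are $L,M>0$ and an $M$-smooth problem in $\mathbb R^2$, with $m=1$, on which a constant step-length $\gamma<\frac2{L+M}$ gives an orbit of period three.*

**Proof:** Let $\gamma=1.98$, $M=1.005$, $p=1.61$, and
$$s_0=1-\tfrac{p^2}2,\quad s_1=1+p,\quad s_2=1,\quad a=\frac{s_1-s_0}\gamma,\quad H(s)=\tfrac12(s^2+p^2-1).$$
Indices are taken modulo $3$. The numbers $s_0,s_1,s_2,a$ are distinct, and direct calculation gives
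$$H(s_k)=s_k(s_k-s_{k+1})\quad(k=1,2),\qquad H(s_0)+s_0(s_1-s_0)<-0.02.\tag{6.4}$$
For $k=1,2$ put $\tau_k=(s_k+\gamma a-s_{k+1})/s_k$. Then $0<\tau_1<1.731$ and $\tau_2=4.2021$, so
$$\tau_1+\tau_2<3\gamma=(\tau_1s_1+\tau_2s_2)/a.$$
The numbers $\beta_k=H(a)(1-s_k/a)$ therefore satisfy $\tau_1\beta_1+\tau_2\beta_2<0$. Choose $\theta_k>\beta_k$, for $k=0,1,2$, with $\tau_1\theta_1+\tau_2\theta_2=0$.

For small $L>0$ let $f(s,u)=\frac L2(s-\frac aL)^2$, and
$$z=\Big(a-\frac{H(a)}a,-\frac1L\Big),\quad w^0=(s_0,0),\quad w^1=w^0-\gamma\nabla f(w^0),\quad w^2=(s_2,-L\tau_1\theta_1).$$
We prescribe the value $0$ and the gradient $-\nabla f(z)$ at $z$. At $w^0$ we prescribe the value $H(s_0)$ and the gradient $\xi^0=(s_0,L\theta_0)$. At $w^k$, for $k=1,2$, we prescribe the gradient
$$\xi^k=\big(w^k-\gamma\nabla f(w^k)-w^{k+1}\big)/\tau_k$$
and the value $\langle\xi^k,w^k-w^{k+1}\rangle$.

The second entry of each $\xi^k$ is $L\theta_k$. As $L\to0$, we have $\xi^k\to(s_k,0)$ and $-\nabla f(z)\to(a,0)$, and by (6.4) the value at $w^k$ tends to $H(s_k)$. It follows that
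$$\Delta(w^j,w^k)\to\tfrac12(s_j-s_k)^2,\qquad\Delta(w^k,z)\to\tfrac12(s_k-a)^2,$$
$$\Delta(z,w^k)\to\tfrac12(s_k-a)^2+\theta_k-\beta_k.$$
Since $M>1$, all the inequalities (6.3) hold for small $L$. Let $h$ be an interpolating function. Then $z$ is a solution with multiplier $1$.

By the last inequality in (6.4), the first step is a gradient step that stays in $S_0$, for small $L$. By construction, the next two steps lead to $w^2$ and back to $w^0$. Finally, $\gamma M<1.99$, so $\gamma(L+M)<2$ for small $L$. ∎

## 7 Removing the Smoothness Assumption

The constant $M$ is usually unknown, and by Proposition 6.1(b) no constant step-length need work for a nonsmooth constraint. The following rule deals with both difficulties.

**Algorithm 7.1** *Choose $\gamma_0\in(0,\frac2L)$ and perform the iteration (3.1) in stages, with a constant step-length in each stage. After each step, form the two sums*
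$$\sum\nu(w^{k+1})\qquad\text{and}\qquad\sum\big(\gamma_kf(w^{k+1})+\nu(w^{k+1})^2\big)\tag{7.1}$$
*over the steps of the current stage. As soon as both are at least one, halve the step-length and begin a new stage.*

**Theorem 7.1** *If the problem has a multiplier, then the sequence generated by Algorithm 7.1 converges to a solution. If, in addition, the problem is consistent, or every $h_i$ has a locally Lipschitz gradient, then the step-length is halved only finitely often.*

**Proof:** Let $z$ be a solution, and suppose first that $f^*=0$. Then $\nabla f(z)=0$, and (3.6) shows that $\{w^k\}$ is bounded and $\sum_k\|d^k\|^2<\infty$. By (3.7) and (3.2),
$$\sum_k\big(\gamma_kf(w^{k+1})+\nu(w^{k+1})^2\big)<\infty.$$
Each completed stage contributes at least one to this sum. So there are finitely many stages, and Lemma 3.2 applies.

Now let $f^*>0$. By (2.1), each $w\in X$ satisfies $f(w)\ge f^*/2$ or $|\lambda|\nu(w)\ge f^*/2$. Hence there is $c>0$ with
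$$f(w)+\nu(w)^2\ge c\qquad(w\in X).\tag{7.2}$$

Suppose that there is a last stage. By (7.2), the second sum in (7.1) diverges in that stage, so the first stays below one. Thus $\sum_k\nu(w^{k+1})<\infty$. Inequalities (2.1) and (3.6) give $\sum_k\|d^k\|^2<\infty$, and (2.1) also gives the remaining summability condition of Lemma 3.2.

Suppose instead that there are infinitely many stages. Consider one with step-length $\gamma\le\min\{1,\frac1{2L}\}$, and let $J$ be the set of its steps other than the last. One of the sums (7.1), taken over $J$, is less than one. If it is the second, then $\gamma c|J|<1$ by (7.2), and the Cauchy–Schwarz inequality gives $\sum_{k\in J}\nu(w^{k+1})\le(c\gamma)^{-1/2}$. In either case, by (2.1) and $f\ge0$, the stage contributes at most
$$\gamma f^*+\gamma|\lambda|\big(1+(c\gamma)^{-1/2}\big)$$
to $\sum_k\gamma_k(f^*-f(w^{k+1}))_+$. Since $\gamma$ is halved from stage to stage, this series converges.

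It follows from (3.7) that $\{w^k\}$ is bounded and $\sum_k\|d^k\|^2<\infty$. By (3.2), $\sum_k\nu(w^{k+1})^2<\infty$. As infinitely many stages are completed, $\sum_k\gamma_kf(w^{k+1})=\infty$. The values $f(w^k)$ are bounded, so $\sum_k\gamma_k=\infty$, and Lemma 3.2 applies once more.

In every case $\{w^k\}$ is bounded and $\sum_k\|d^k\|^2<\infty$. If the gradients of the $h_i$ are locally Lipschitz, then (3.3) gives $\sum_k\nu(w^{k+1})<\infty$, so only finitely many stages are completed. ∎

When the gradients are locally Lipschitz, the proof of Corollary 4.1 applies to Algorithm 7.1 as well, and gives the same rates.

## 8 The Relaxed SSEA

Let $C=\{x\mid c(x)\le0\}$ and $Q=\{y\mid q(y)\le0\}$, where $c$ and $q$ are finite convex functions. The approximate split equality problem (ASEP) asks for a minimizer of $\frac12\|Ax-By\|^2$ over $C\times Q$. Take
$$w=(x,y),\qquad G=[A\ \ {-B}],\qquad b=0,\qquad h_1(w)=c(x),\qquad h_2(w)=q(y),$$
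with $X$ the whole space. Then $S_k=C_k\times Q_k$, where $C_k$ and $Q_k$ are defined by the linearizations of $c$ at $x^k$ and $q$ at $y^k$. The iteration (3.1) becomes the RSSEA of [3]:
$$x^{k+1}=P_{C_k}\big(x^k-\gamma_kA^T(Ax^k-By^k)\big),\tag{8.1}$$
$$y^{k+1}=P_{Q_k}\big(y^k+\gamma_kB^T(Ax^k-By^k)\big).\tag{8.2}$$

**Corollary 8.1** *Suppose that the ASEP has a solution, and that $c(\bar x)<0$ and $q(\bar y)<0$ for some $\bar x$ and $\bar y$.*

*(a) With the step-lengths of Algorithm 7.1, the RSSEA converges to a solution of the ASEP.*

*(b) If $\nabla c$ and $\nabla q$ are Lipschitz, with constants $M_c$ and $M_q$, then it also does so for every constant step-length $\gamma\in(0,\frac4{2L+3\bar M})$, where*
$$\bar M=\tfrac12\|A\bar x-B\bar y\|^2\max\Big\{\frac{M_c}{|c(\bar x)|},\frac{M_q}{|q(\bar y)|}\Big\}.$$

**Proof:** Slater's condition provides a multiplier $(\lambda_1,\lambda_2)$, so (a) follows from Theorem 7.1. Evaluating $f+\varphi\ge f^*\ge0$ at $(\bar x,\bar y)$ gives
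$$\lambda_1|c(\bar x)|+\lambda_2|q(\bar y)|\le\tfrac12\|A\bar x-B\bar y\|^2.$$
Hence $\nabla\varphi$ is Lipschitz with constant $\max\{\lambda_1M_c,\lambda_2M_q\}\le\bar M$, and Theorem 4.1(b) applies. ∎

For $B$ the identity, the corollary applies to the approximate split feasibility problem, for which the CQ algorithm [2] uses exact projections.

## 9 Related Algorithms

Yang's relaxed CQ algorithm [13] also uses half-spaces and a constant step-length, and it is analyzed in the consistent case.

The iteration (3.1) with one half-space goes back to Fukushima [6], who studied it for variational inequalities. Bello Cruz and Iusem [1] treated paramonotone operators, and Gibali, Reich and Zalas [7] treated strongly monotone operators in Hilbert space. These results allow nonsmooth constraints, but their step-lengths tend to zero.

Nedić [8] and Singh and Necoara [11] linearize a randomly chosen constraint. They use decreasing step-lengths and an error bound for the constraints. For convex objectives, the rate in [11] is $O(1/\sqrt k)$, up to a logarithm. Chakraborty and Nedić [4] study adaptive step-lengths for such methods, also under an error bound. Theorem 7.1 needs a multiplier but no error bound.

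The closest work is that of Zhang and Lan [14]. For smooth constraints with a multiplier, they combine projection onto the linearized constraints with Nesterov's acceleration. Their step-lengths depend on the smoothness of the Lagrangian for multipliers near an optimal one, and they also give adaptive versions for bounded $X$. Their $O(1/k^2)$ bounds for the objective error and the constraint violation are faster than those of Corollary 4.1, but concern a different iteration. Our results concern the iterates of the unmodified iteration (3.1), and the exact step-length bounds under which they converge.

## 10 Conclusions

For $M$-smooth problems, the RPLW algorithm and the RSSEA find constrained least-squares solutions with step-lengths bounded away from zero. The bound $\frac2L$ of the consistent theory is replaced by three bounds.

| Step-lengths | Convergence | Bound | Shown sharp with |
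|---|---|---|---|
| arbitrary | global | $2/(L+2M)$ | three constraints |
| constant or monotone | global | $4/(2L+3M)$ | two constraints |
| arbitrary, for separated problems | local | $2/(L+M)$ | one constraint |

Without smoothness, the existence of a solution and a multiplier is enough, provided the step-lengths are chosen by Algorithm 7.1.

The examples for the two global bounds use additional, nonsmooth constraints whose multipliers are zero. We have not determined the best global bound for a single smooth constraint and a constant step-length. It lies between $\frac4{2L+3M}$ and $\frac2{L+M}$, and Proposition 6.2 shows that it is not always the latter.
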